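\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\leg}{\mathrm{leg}}
\newcommand{\hh}{\mathsf h}
\newcommand{\pp}{\mathsf p}
\newcommand{\DD}{\mathsf D}
\newcommand{\tr}{^{\mathsf T}}

\title{Without a Seed, Positive-Rate Stabilizer Codes on Sparse Tree-Like or MN/HA Graphs Have No Density-Evolution Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

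\begin{document}
\maketitle

\begin{abstract}
Spatially coupled MacKay--Neal/Hsu--Anastasopoulos (MN/HA) CSS codes reach the quantum-erasure hashing bound in density evolution when an ideal seed is imposed. We ask whether any unseeded ensemble of this kind has a positive threshold at all, and prove that none does. Consider stabilizer codes of positive rate on factor graphs of bounded degree and linear size, with arbitrary hidden variables. Suppose that the graph carrying both Pauli components is locally tree-like, or that commutation holds vertex by vertex, as it does in the nested MN/HA representation. Then density evolution for belief propagation (BP) has a positive error floor at every positive erasure probability, even modulo the stabilizer. The obstruction disappears if the ensemble grows slowly with the length $N$. For degrees $3\le j_Z<j_X<k\le60$, truncated MN/HA chains of growing length, with a vanishing fraction of logical rows deleted, have vanishing logical block error under unseeded BP below the seeded threshold. For lifts of base graphs that commute vertex by vertex, the smallest base graph permitting block decoding has size $\Theta(\log\log N)$, for every erasure probability $0<\epsilon<1/2$ and rate $0<R<1-2\epsilon$.
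\end{abstract}

\section{Introduction}

Density evolution (DE) describes belief propagation (BP) on a sparse-graph ensemble by letting the block length, and then the number of iterations, tend to infinity. Good classical ensembles have a positive threshold below which the limiting error is zero \cite{RU}. For stabilizer codes, commutation creates four-cycles in the Tanner graph \cite{PoulinChung}. Hidden variables appear to remove this difficulty. Quantum turbo codes \cite{PTO} and nested MacKay--Neal/Hsu--Anastasopoulos (MN/HA) codes \cite{KasaiGV} satisfy the commutation relations however their edges are permuted. Their graphs can therefore be random and locally tree-like.

Kasai \cite{KasaiSeed} proved that spatially coupled MN/HA Calderbank--Shor--Steane (CSS) ensembles reach the erasure hashing bound in DE. That theorem clamps the auxiliary messages of both constituents on an interval. It leaves open whether a finite code can supply this ideal seed, and whether logical block error vanishes. Later BP results for coupled MN codes concern classical codes, where shortening supplies the seed \cite{KasaiBMS,KasaiRegion}. The CSS constructions of bounded graphical complexity in \cite{MAP} are analyzed under maximum-likelihood decoding. This paper asks whether any choice of degrees, edge types, hidden variables or termination gives a positive DE threshold without assistance.

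The closest earlier obstruction is the theorem of Poulin, Tillich and Ollivier that recursive quantum convolutional encoders are catastrophic \cite{PTO}, extended to encoders with classical bits and gauge qubits in \cite{WHB}. It concerns one component of one architecture. Other turbo constructions do have unbounded distance \cite{AbbaraTillich}, and entanglement assistance has been used for both turbo and coupled codes \cite{WHB,AMT}. Two further ideas precede ours. First, local recovery exposes quantum information to local erasure, which rules out quantum locally correctable codes \cite{GG}. This alone does not constrain a decoder that estimates only the error. Second, commuting Hamiltonians of fixed range on high-girth graphs have trivial ground states \cite{BV,Hastings}. The locality bounds there depend on the range, whereas the range of the checks used by BP grows with the iteration count. An error floor requires a bound that does not.

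We obtain such a bound by running BP without noise. Once the noiseless messages have settled, a symplectic counting argument produces about one local error per logical qubit that later rounds cannot detect (\cref{thm:blind}). This excludes a DE threshold at positive rate for graphs of bounded degree and linear size that are locally tree-like or commute vertex by vertex (\cref{thm:floor}). For lifts of a base graph of the second kind, the obstruction holds at finite length and for unlimited iterations (\cref{thm:lift}). We then show how far it can be evaded. A plain truncation of the MN/HA chain starts the two decoding waves at opposite ends. For $3\le j_Z<j_X<k\le60$ and slowly growing chain length, this gives unseeded block decoding below the threshold of \cite{KasaiSeed} (\cref{thm:chain}). The same mechanism shows that our lower bound on base-graph size has the right order (\cref{thm:loglog}).

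\section{Sparse Realizations and the Erasure Model}\label{sec:model}

This section fixes the decoding objective and the class of graphs. Let $P=\F_2^2$, whose coordinates are the X-bit and Z-bit of a Pauli operator. Write $\omega$ for the symplectic form on $P$ and on $P^N$. A stabilizer code is a subspace $S\subseteq P^N$ with $S\subseteq S^\perp$.

A \emph{frame of size $K$} is a $2K$-dimensional subspace $\Lambda\subseteq S^\perp$ on which $\omega$ is nondegenerate. Thus $\Lambda$ is spanned by representatives of the logical operators of $K$ encoded qubits, not necessarily all of them. The logical action of an error $e$ is
\[
 \rho(e)=\omega(\cdot,e)|_\Lambda .
\]
The channel erases each qubit independently with probability $\epsilon$. The decoder knows the erased set $E$, and $e$ is uniform on $P^E$. We represent codes by normal factor graphs \cite{Forney}, which place variables on edges and constraints on vertices.

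\begin{definition}[Realization]\label{def:real}
Take a finite loopless graph, possibly with parallel edges, and attach $N$ dangling \emph{legs}, one per qubit. Each edge or leg $h$ carries a nonzero binary vector space $V_h$ with a nondegenerate pairing $\langle\cdot,\cdot\rangle$. On a leg, this space is $P$ and the pairing is $\omega$. Each vertex $v$ carries a space of checks $\cL_v\subseteq\bigoplus_{h\ni v}V_h$.

A \emph{configuration} is an assignment $x=(x_h)$ with $\langle a,x|_v\rangle=0$ for all $v$ and $a\in\cL_v$. The graph \emph{realizes} $S$ if the leg parts $x_\leg$ of its configurations form $S^\perp$. It has \emph{degree at most $D$} if $\sum_{h\ni v}\dim V_h\le D$ at every vertex.
\end{definition}

A \emph{derived check} is an assignment $\alpha=(\alpha_h)$ with $\alpha|_v\in\cL_v$ for every $v$. A linear function of the legs vanishes on all configurations exactly when it is a sum of local checks whose edge terms cancel. Hence the leg parts of the derived checks form $S$.

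\begin{definition}[Local commutation and lifts]\label{def:lc}
A realization is \emph{locally commuting} if each $V_h$ carries an alternating form $\omega_h$, equal to $\omega$ on legs, such that
\[
 \sum_{h\ni v}\omega_h(a_h,a'_h)=0\qquad\text{for all $v$ and all $a,a'\in\cL_v$}.
\]
Its \emph{size} is $m=\sum_h\dim V_h$. An \emph{$M$-fold lift} takes $M$ copies of each vertex, with its legs and checks, and joins the copies along each edge by an arbitrary permutation.
\end{definition}

Summing the displayed identity over $v$ shows that the leg parts of any two derived checks commute. Every lift of a locally commuting realization therefore realizes a stabilizer code.

We sometimes declare some legs to be \emph{logical}. They are then free hidden variables rather than qubits, and only checks that vanish on them are retained. This preserves local commutation. For example, a Clifford encoding circuit is locally commuting, with a vertex for each gate and ancilla and a logical leg for each input. The next proposition places the codes of \cite{KasaiSeed} in the same class.

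\begin{proposition}[Nested MN/HA representations]\label{prop:mnha}
Let $A_Z,A_\Delta,B$ be any binary matrices with the same number of columns, where $B$ has $N$ rows, and put $A_X=[A_Z;A_\Delta]$. The CSS code
\[
 C_Z=B(\operatorname{Ker}A_Z),\qquad C_X=\{v:B\tr v\in\operatorname{Row}(A_X)\}
\]
has a locally commuting realization on the bipartite graph of $[A_X;B]$. On the erasure channel, BP on this realization consists of the Z-side and X-side decoders of \cite{KasaiSeed}.
\end{proposition}

\begin{proof}
Give every edge the space $P$ with pairing and form $\omega$. Attach a qubit leg to each row of $B$ and a logical leg to each row of $A_\Delta$. At a column, require the X-bits to agree and the Z-bits to sum to zero. At a row, exchange these two conditions. Each constraint space is its own symplectic complement, so it equals $\cL_v$ and is isotropic.

The X-bits of a configuration describe a vector $u$ with $A_Zu=0$, visible part $Bu$ and logical part $A_\Delta u$. The Z-bits describe a pair $(g,v)$ with $A_X\tr g+B\tr v=0$. These are the two sparse systems of \cite{KasaiSeed}. All constraints and priors factor over the two kinds of bits, so the BP messages do too.
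\end{proof}

This is the usual reading of a CSS code as a phase-free ZX diagram \cite{Kissinger}.

\section{The Checks Visible to BP}\label{sec:visible}

The sum-product decoder receives a representative $\bm r\in e+S^\perp$ of the full syndrome. It estimates a configuration $x^*$ with $x^*_\leg=\bm r+e$, using the channel prior on $\bm r_i+x_i$ at leg $i$. Edge messages start uniform, and every vertex updates once per round. We first show that only part of the syndrome influences the resulting estimate of $e$.

The depth-$T$ computation tree at $v$ has one vertex for each nonbacktracking walk of length at most $T$ from $v$. The edges leaving its last level are free variables, so its derived checks vanish on them. Summing such a check over all copies of each edge and leg gives a derived check of the original graph, which we call its \emph{image}.

\begin{definition}[Visible syndrome]\label{def:visible}
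Let $S_T\subseteq S$ be spanned by the leg parts of these images, over all roots, and put $S_\infty=\bigcup_TS_T$. Define
\[
 \sigma_T(e)=\omega(\cdot,e)|_{S_T},\qquad
 \hh_T=H\bigl(\rho(e)\mid E,\sigma_T(e)\bigr),
\]
with entropy in bits. Let $\pp_T$ be the largest probability of guessing $\rho(e)$ from $(E,\sigma_T(e))$.
\end{definition}

\begin{lemma}[Dependence of the beliefs]\label{lem:belief}
Fix $T$ and a parity $\pi(x)$ of the variables at a vertex, possibly including a logical leg. Either the belief about $\pi(x^*)$ after $T$ rounds is always uniform, or there is a fixed $p\in P^N$ with
\[
 \omega(p,e)=\omega(p,\bm r)+\pi(x^*).
\]
In the second case, the resulting belief about $\omega(p,e)$ is a function of $(E,\sigma_T(e))$.
\end{lemma}

\begin{proof}
The belief is the exact marginal on the computation tree \cite{Wiberg}. Use tildes for objects on that tree. If a configuration with zero qubit legs has $\pi=1$, adding it preserves weights and flips $\pi$, so the belief is uniform.

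Otherwise $\pi(\tilde x)=\omega(\tilde p,\tilde x_\leg)$ for a fixed $\tilde p$. Let $p$ be the sum of $\tilde p$ over copies. Copying $x^*$ to the tree gives the displayed identity. Under the tree posterior, $\tilde{\bm r}+\tilde x_\leg$ has the product prior conditioned on the values $\omega(\tilde s,\tilde{\bm r})$, where $\tilde s$ runs over the leg parts of derived checks of the tree. If $s\in S_T$ is the image of $\tilde s$, then $\omega(\tilde s,\tilde{\bm r})=\omega(s,\bm r)=\omega(s,e)$.
\end{proof}

In particular, the BP estimate $\hat e$ is a function of $(E,\sigma_T(e))$, apart from tie-breaking. The probability that $\hat e+e\in S$ is at most $\pp_T$. If the lightest element of $\hat e+e+S$ has expected weight $\eta N$, bounding its entropy gives
\begin{equation}
 \hh_T/N\le h_2(\eta)+\eta\log_23,\label{eq:fano}
\end{equation}
where $h_2$ is the binary entropy. These conclusions hold for any schedule whose computation trees have depth at most $T$. The next lemma covers decoders that read the logical legs directly.

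\begin{lemma}[Resolved logical legs]\label{lem:legs}
In a locally commuting realization, suppose that each of $K$ logical legs is resolved within $T$ rounds with positive probability. Then there is a frame of size $K$ for which $\rho(e)$ is determined by $(E,\sigma_T(e))$ whenever BP resolves all these legs.
\end{lemma}

\begin{proof}
Apply \cref{lem:belief} to $\pi(x)=\omega(a,x_i)$, where $i$ is one of the legs and $a$ belongs to a basis of $P$. The second case holds and gives an operator $p_{i,a}$. Now count the logical legs as qubits. The tree identity in that proof is a derived check. Its image has value $p_{i,a}$ on the original qubits, $a$ on leg $i$, and zero on the other logical legs. Since derived checks commute,
\[
 p_{i,a}\in S^\perp,\qquad \omega(p_{i,a},p_{j,a'})=\delta_{ij}\,\omega(a,a').
\]
These operators span the required frame.
\end{proof}

\subsection{Noiseless Messages}

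When no qubit is erased, a message is described by the space of parities that it determines. Let $\cA^{(t)}_{h\to v}\subseteq V_h$ be this space for the message entering $v$ along $h$ after $t$ rounds. It equals $P$ on a qubit leg. On an edge $h=uv$, it starts at zero and increases according to
\[
 \cA^{(t+1)}_{h\to v}=\bigl\{a_h:\ a\in\cL_u,\ a_{h'}\in\cA^{(t)}_{h'\to u}\text{ for all }h'\ni u,\ h'\ne h\bigr\}.
\]
Put $I_h^{(t)}=\cA^{(t)}_{h\to u}\cap\cA^{(t)}_{h\to v}$ on edges and $I_h^{(t)}=P$ on legs. The superscript $\infty$ denotes the final value.

We represent these parities by linear maps $\phi_{h\to v}:\cA^{(\infty)}_{h\to v}\to P^N$. On a leg, the map places its argument on that qubit. On an edge, we extend a basis whenever the message space grows. For each new basis vector $a_h$, choose a witness $a\in\cL_u$ in the recursion and set
\begin{equation}
 \phi_{h\to v}(a_h)=\sum_{h'\ni u,\ h'\ne h}\phi_{h'\to u}(a_{h'}).\label{eq:phi}
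\end{equation}
For $a\in\cA^{(t)}_{h\to v}$, the operator $\phi_{h\to v}(a)$ is supported at vertices reached from $v$ by nonbacktracking walks of length at most $t$ that begin with $h$. Induction on $t$ also gives
\begin{equation}
 \omega(\phi_{h\to v}(a),x_\leg)=\langle a,x_h\rangle\quad\text{for every configuration }x.\label{eq:rep}
\end{equation}
Consequently, on an edge $h=uv$,
\begin{equation}
 \phi_{h\to u}(a)+\phi_{h\to v}(a)\in S\qquad(a\in I_h^{(t)}).\label{eq:glue}
\end{equation}
Finally, every image $\alpha$ of a depth-$T$ tree check satisfies
\begin{equation}
 \alpha_h\in I_h^{(2T)}\quad\text{for every }h.\label{eq:trace}
\end{equation}
Indeed, the branch on either side of a tree edge has height at most $2T$. Induction on that height places the value of the check in the corresponding message space, and we then sum over copies.

\section{Local Errors Invisible to BP}\label{sec:blind}

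Fix a realization of degree at most $D$, an integer $\ell\ge1$, and $T$ with $\ell\le T\le\infty$. Write $I_h=I_h^{(\ell)}$, and define
\[
 I_v=\bigoplus_{h\ni v}I_h,\qquad J_v=\cL_v\cap I_v,\qquad
 \phi_v(a)=\sum_{h\ni v}\phi_{h\to v}(a_h)\quad(a\in I_v).
\]
The operator $\phi_v(a)$ is supported within distance $\ell$ of $v$ and has weight at most $D^{\ell+1}$.

\begin{definition}[Good vertex]\label{def:good}
A vertex $v$ is \emph{good} if both of the following hold, and \emph{bad} otherwise.
\begin{enumerate}
\item[(i)] $I_h^{(\ell)}=I_h^{(2T)}$ for every $h\ni v$.
\item[(ii)] The realization is locally commuting, or the ball of radius $3T$ about $v$ induces a tree.
\end{enumerate}
\end{definition}

The next lemma lets us treat the two alternatives in (ii) together. On a tree, commutation of the stabilizers forces local commutation on the part of the realization that BP uses.

\begin{lemma}[Local forms]\label{lem:forms}
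The spaces $I_h$ at good vertices carry alternating forms $\omega_h$, equal to $\omega$ on legs, with the following properties. For good $v$, put $\omega_v=\bigoplus_{h\ni v}\omega_h$ and
\[
 \cG_v=\{a\in I_v:\omega_v(a,J_v)=0\}.
\]
Then $\omega_v$ vanishes on $J_v\times J_v$, and $\sigma_T(\phi_v(a))=0$ for every $a\in\cG_v$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the image of a depth-$T$ tree check, and put $s=\alpha_\leg$. For $T=\infty$, allow any finite depth. By \eqref{eq:trace} and (i), $\alpha|_v\in J_v$. For the second assertion it therefore suffices to prove
\begin{equation}
 \omega(\phi_v(a),s)=\omega_v(a,\alpha|_v)\label{eq:local}
\end{equation}
whenever $a\in I_v$ and the supports of $\phi_v(a)$ and $s$ meet.

Suppose first that the realization is locally commuting, and restrict its forms to the spaces $I_h$. Then $J_v\subseteq\cL_v$ is isotropic. Induction along \eqref{eq:phi}, using the isotropy of $\cL_u$, gives $\omega(\phi_{h\to v}(a_h),s)=\omega_h(a_h,\alpha_h)$. Summing over $h\ni v$ proves \eqref{eq:local}.

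Suppose instead that the realization is not locally commuting, so the ball about each good vertex $v$ is a tree. Removing $v$ splits this ball into branches indexed by $h\ni v$, where a leg at $v$ counts as its own branch. Define
\[
 \omega_h(a,a')=\omega\bigl(\phi_{h\to v}(a),\phi_{h\to v}(a')\bigr).
\]
For an edge $h=uv$, the operators $\phi_{h\to v}(I_h)$ are supported in branch $h$, and the operators $\phi_{h\to u}(I_h)$ are supported outside it. The stabilizers \eqref{eq:glue} commute, so using $\phi_{h\to u}$ gives the same form. Thus $\omega_h$ does not depend on the endpoint. Since the branches are disjoint, $\omega_v(a,a')=\omega(\phi_v(a),\phi_v(a'))$. By \eqref{eq:rep}, $\phi_v(J_v)\subseteq S$, so $J_v$ is isotropic.

If the supports of $s$ and $\phi_v(a)$ meet, all nonzero entries of $\alpha$ lie within distance $2T+\ell\le3T$ of $v$. Write $s=\sum_{h\ni v}s_h$ according to the branches. For an edge $h=uv$, summing the local checks over its branch gives $\omega(s_h,x_\leg)=\langle\alpha_h,x_h\rangle$ for every configuration $x$. By \eqref{eq:rep}, the operator
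\[
 s_h+\phi_{h\to v}(\alpha_h)
\]
is a stabilizer supported in branch $h$. It commutes with the stabilizer $\phi_{h\to u}(a_h)+\phi_{h\to v}(a_h)$, whose first term is supported outside that branch. Therefore $\omega(\phi_{h\to v}(a_h),s_h)=\omega_h(a_h,\alpha_h)$. The same equality is immediate on a leg. Summing over $h$ proves \eqref{eq:local}.
\end{proof}

The operators $\phi_v(\cG_v)$ are thus invisible to BP, but they could be harmless. The following theorem shows that, up to a loss at bad vertices, their logical actions span at least half the dimension of the logical Pauli space.

\begin{theorem}[Invisible logical errors]\label{thm:blind}
Let $b$ be the number of bad vertices. For every frame of size $K$, there are at least
\[
 K'=K-Db/2
\]
operators of the form $\phi_v(a)$ that have $\sigma_T=0$ and linearly independent logical actions. If their weights are at most $W$, as always holds for $W=D^{\ell+1}$, then
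\begin{equation}
 \hh_T\ge K'\epsilon^W,\qquad
 \pp_T\le\exp\left(-\frac{K'\epsilon^W}{2D^{2\ell+2}}\right).\label{eq:bounds}
\end{equation}
\end{theorem}

\begin{proof}
Let $\cG$ be the span of $\phi_v(\cG_v)$ over all good $v$, and put $c=\dim\rho(\cG)$. Then $\Lambda_0=\Lambda\cap\cG^\perp$ has codimension $c$ in $\Lambda$. Its radical has dimension at most $c$, so
\begin{equation}
 \operatorname{rank}(\omega|_{\Lambda_0})\ge2K-2c.\label{eq:rank}
\end{equation}
We show that this rank is at most $Db$.

Fix $y\in\Lambda_0$ and a good vertex $v$. The functional $a\mapsto\omega(\phi_v(a),y)$ on $I_v$ vanishes on $\cG_v$. This space is the common kernel of the functionals $\omega_v(\cdot,j)$ with $j\in J_v$. Hence there is $y^v\in J_v$, which we may choose linearly in $y$, such that
\begin{equation}
 \omega(\phi_{h\to v}(a),y)=\omega_h(a,y^v_h)\qquad(h\ni v,\ a\in I_h).\label{eq:shadow}
\end{equation}
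On a leg $i$, this says that $y_i^v=y_i$. Now let $h=uv$ have two good endpoints. Since $y\in S^\perp$, equations \eqref{eq:glue} and \eqref{eq:shadow} give $\omega_h(\cdot,y_h^u)=\omega_h(\cdot,y_h^v)$ on $I_h$. For $y,z\in\Lambda_0$, it follows that
\[
 \omega_h(y^v_h,z^v_h)=\omega_h(y^v_h,z^u_h)=\omega_h(y^u_h,z^u_h).
\]

By \cref{lem:forms}, $\omega_v(y^v,z^v)=0$ at every good vertex. Add these identities. Each edge with two good endpoints cancels, leaving
\[
 \omega(y,z)=\sum_{\substack{\text{legs $i$ at}\\ \text{bad vertices}}}\omega(y_i,z_i)
 +\sum_{\substack{h=uv\\ v\text{ good},\ u\text{ bad}}}\omega_h(y^v_h,z^v_h).
\]
The term indexed by an edge or leg $h$ is a bilinear form of rank at most $\dim V_h$. Every such $h$ meets a bad vertex, so the total rank is at most $Db$. With \eqref{eq:rank}, this gives $c\ge K'$. Choose $c$ generators $\phi_v(a)$ of $\cG$ with independent logical actions.

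Let $Y$ count the chosen operators supported inside $E$. Given $E$, adding a combination of them preserves the law of $e$ and the value of $\sigma_T(e)$. The $2^Y$ combinations give distinct shifts of $\rho(e)$. Hence
\[
 \hh_T\ge\E Y\ge K'\epsilon^W,\qquad \pp_T\le\E2^{-Y}.
\]
At most $D$ chosen operators share a center $v$, since $\dim I_v\le D$. Overlapping operators have centers within distance $2\ell$, so each meets at most $D^{2\ell+2}$ of them, including itself. We can therefore select at least $K'/D^{2\ell+2}$ with disjoint supports. These supports are erased independently, and each contributes a factor at most $1-\epsilon^W/2$ to the bound on $\E2^{-Y}$.
\end{proof}

\section{Absence of a Density-Evolution Threshold}\label{sec:floor}

The weight in \cref{thm:blind} depends on the settling time $\ell$ and not on the decoding time $T$. Linear size forces most noiseless messages to settle in the DE limit, which gives the main result. A sequence of possibly random graphs is \emph{locally tree-like} if, at each fixed radius, the expected number of vertices whose ball does not induce a tree is $o(N)$.

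\begin{theorem}[Positive error floor]\label{thm:floor}
Consider possibly random realizations of length $N\to\infty$, with degree at most $D$ and at most $C_0N$ vertices, whose codes encode at least $RN$ qubits. Here $D$, $C_0$ and $R>0$ are constants. Suppose that all the realizations are locally commuting, or that the sequence is locally tree-like. Then there is an integer $W$ such that
\[
 \limsup_{N\to\infty}\frac{\E\,\hh_T}{N}\ge\frac R2\,\epsilon^W
\]
for every $\epsilon>0$, every finite $T$, and all frames of size at least $RN$. The bound remains valid if $o(N)$ designated qubits are never erased.
\end{theorem}

\begin{proof}
The quantity
\[
 \gamma_N(t)=\frac1N\,\E\sum_{\text{edges }h}\dim I_h^{(t)}
\]
is nondecreasing in $t$ and bounded by $C_0D$. Pass to a subsequence on which it converges to some $\gamma(t)$ for every finite $t$. Choose $\ell\ge1$ with $\sup_t\gamma(t)-\gamma(\ell)\le R/(2D)$, and put $W=D^{\ell+1}$.

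Fix $T\ge\ell$. Each edge on which $I_h$ grows between times $\ell$ and $2T$ makes at most two vertices violate (i). In expectation, only $o(N)$ vertices violate (ii). Along the subsequence,
\[
 \E b\le2N\bigl(\gamma_N(2T)-\gamma_N(\ell)\bigr)+o(N)\le RN/D+o(N).
\]
Now apply \eqref{eq:bounds}. The case $T<\ell$ follows because $\hh_T$ is nonincreasing in $T$. Finally, each qubit lies in at most $D^{\ell+2}$ of the chosen operators. Discarding those that meet a designated qubit removes only $o(N)$ of them.
\end{proof}

By \eqref{eq:fano}, the residual error density modulo the stabilizer stays bounded away from zero as $T\to\infty$. Thus every ensemble in \cref{thm:floor} that has a DE limit has threshold zero. By \cref{prop:mnha}, this includes all positive-rate nested MN/HA ensembles with bounded weights and $O(N)$ rows and columns, whatever their degree distributions, coupling or termination. None of them reproduces the limit of the ideally seeded recursion. The theorem also covers any fixed number of interleaved convolutional encoders with finite-window decoding.

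For lifts, the settling time is explicit and no order of limits is involved.

\begin{theorem}[Lifts of a base graph]\label{thm:lift}
For every lift of a locally commuting realization of size $m$, and every frame of size $K$,
\[
 \hh_\infty\ge K\epsilon^{8^m},\qquad
 \pp_\infty\le\exp\bigl(-\tfrac12K\,m^{-4m-2}\,\epsilon^{8^m}\bigr).
\]
\end{theorem}

\begin{proof}
The noiseless messages in a lift equal those in the base graph. The dimensions of the directed edge messages in the base sum to at most $2m$, and a round without growth is final. Thus every vertex is good for $\ell=2m$ and $T=\infty$. We may take $D=m$.

Use the same witnesses in \eqref{eq:phi} at all copies of a base vertex. For each leg and directed edge of the base, keep a bound on the size of the total support of the corresponding map $\phi$. Let $\Sigma$ be the sum of these bounds, so that initially $\Sigma\le m$. Adding one basis vector increases one bound by at most $\Sigma$. There are at most $2m$ additions, so finally $\Sigma\le m4^m\le8^m$. Apply \cref{thm:blind} with $b=0$ and $W=8^m$.
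\end{proof}

\begin{remark}[Other Pauli channels]
\Cref{thm:blind,thm:floor,thm:lift} also hold, with $E$ omitted from the observations, for a memoryless Pauli channel whose four probabilities are at least $\epsilon/4$. Such a channel applies a uniform Pauli error on a random set of density $\epsilon$. Revealing this set and the error outside it can only help the decoder, and returns us to the erasure argument.
\end{remark}

\begin{remark}[Scope]
The tree-like hypothesis concerns the single graph that carries both Pauli components. The usual Tanner graphs of quantum low-density parity-check codes generally satisfy neither hypothesis. Decoders that use the syndrome outside $S_T$, for example through global elimination or by guessing hidden variables, are not covered.
\end{remark}

\section{Unseeded Chains and the Optimal Base-Graph Size}\label{sec:chain}

We now show that the floor can decrease doubly exponentially with the size of the ensemble description. Removing columns at the left end of a chain fixes Z-side variables, but removes X-side checks. Removing rows at the right end has the opposite effect. Each end therefore seeds one constituent and weakens the other, and the logical qubits can be kept in the middle.

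\begin{definition}[Truncated chains]\label{def:chain}
Both of the following ensembles have sections $1,\dots,L$, length $N=LM$, and the realization of \cref{prop:mnha}.

For the \emph{random chain}, let $kw$ divide $M$ and start with $M$ columns in each section of $\mathbb Z$. The matrices $A_Z,A_\Delta,B$ have column degrees $j_Z,j_X-j_Z,k$ and row degree $k$. In each matrix, split the column sockets and the row sockets of every section uniformly into $w$ equal groups, numbered $0,\dots,w-1$. Match group $s$ of column section $i$ uniformly with group $s$ of row section $i+s$. Keep only the rows and columns in sections $1,\dots,L$. Matrix entries count parallel edges modulo two.

For the \emph{band chain}, let $k\ge5$. In the base graph, $B$ is the $L\times L$ matrix with $B_{ij}=1$ exactly when $0\le i-j<k$. The matrix $A_Z$ repeats its rows with $i\equiv1,2,3\pmod k$, and $A_\Delta$ repeats those with $i\equiv4,\dots,k-1\pmod k$. Take a uniformly random $M$-fold lift.
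\end{definition}

We use the following facts from \cite[Secs.~3.1, 5 and 7]{KasaiSeed}. Let $2\le j_Z<j_X<k\le60$ and $\epsilon<\min\{j_Z/k,1-j_X/k\}$. After reducing the Z side and reflecting the X side, the interior DE of each constituent of the random chain has the form
\[
 y^+=\Psi(y)=f\bigl(\cM_+g(\cM_-y)\bigr),\qquad
 (\cM_\pm y)_i=\frac1w\sum_{s=0}^{w-1}y_{i\pm s}.
\]
The maps $f,g:[0,1]^2\to[0,1]^2$ are smooth, monotone and zero at the origin. They satisfy $\nabla F=\DD f$ and $\nabla G=\DD g$, with $\DD$ positive diagonal and $F(0)=G(0)=0$. The potential
\[
 U(y)=g(y)\tr\DD y-G(y)-F(g(y))
\]
is positive at every nonzero fixed point of $f\circ g$.

For either constituent, let $\xi_i^{(t)}$ be the largest DE erasure probability of a variable-to-check message from section $i$ after $t$ iterations. We omit the constant channel message on the Z side and reverse the section order on the X side. The missing variables give the boundary condition $\xi_i^{(t)}=0$ for $i\le0$. Each $\xi_i^{(t)}$ is nonincreasing in $t$.

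The next lemma gives a wave of positive speed. For the random chain, its proof adapts the potential method of \cite{Yedla} and is close to the half-line argument in \cite[Sec.~3]{KasaiRegion}.

\begin{lemma}[Advancing front]\label{lem:front}
Consider either the random chain with $3\le j_Z<j_X<k\le60$, $\epsilon<\min\{j_Z/k,1-j_X/k\}$ and sufficiently large $w$, or the band chain with $\epsilon\le\delta_k$ for a sufficiently small $\delta_k>0$. Put $C=4k^2$. There are constants $0<\delta\le1/(2C)$, $r$ and $T_0$, independent of $L$, such that both constituents satisfy the following for $1\le i\le L-r$.
\begin{enumerate}
\item[(a)] If $\xi_j^{(t)}\le\delta$ for all $j<i$, then $\xi_i^{(t+T_0)}\le\delta$.
\item[(b)] $\xi_i^{(t+1)}\le C\max_{|j-i|\le r}\bigl(\xi_j^{(t)}\bigr)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
An erased Z-side message requires erased messages from at least two rows of $A_Z$. An erased X-side message requires erased messages from at least two columns. Each of these checks has at most $2k$ inputs. This proves (b), with range $w$ for the random chain and range $k$ for the band chain. It also gives $\|f(g(y))\|_\infty\le C\|y\|_\infty^2$.

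For the random chain, consider an auxiliary recursion on $\mathbb Z$. Fix $y_i=\delta\bm1$ for $i\le0$. For $i\ge1$, start at $\bm1$ and iterate $y_i\leftarrow\max\{\delta\bm1,\Psi(y)_i\}$ coordinatewise. The iterates decrease in time and are nondecreasing in $i$. Let $y$ be their limit, and put $z=\cM_-y$, $q=\cM_+g(z)$ and $y_\infty=\lim_{i\to\infty}y_i$. Then
\[
 y_i\le f(q_i)+\delta\bm1,\qquad y_\infty=\max\{\delta\bm1,f(g(y_\infty))\}.
\]
In each coordinate, the increments of $z$ and $q$ lie in $[0,1/w]$ and sum to at most one. Summing Taylor expansions gives
\begin{align*}
 F(g(y_\infty))&\ge\sum_iy_i\tr\DD(q_i-q_{i-1})-O(\delta+1/w),\\
 G(y_\infty)&\ge\sum_ig(z_{i-1})\tr\DD(z_i-z_{i-1})-O(1/w)
 =\sum_iq_{i-1}\tr\DD(y_i-y_{i-1})-O(1/w).
\end{align*}
The two sums together telescope to $g(y_\infty)\tr\DD y_\infty-O(\delta)$. Thus $U(y_\infty)\le O(\delta+1/w)$.

As $\delta\to0$ and $w\to\infty$, every limit point of $y_\infty$ is a fixed point with $U\le0$, and hence is zero. We can therefore fix $\delta\le1/(2C)$ so that $\|y_\infty\|_\infty\le1/(2C)$ for all large $w$. The quadratic bound then gives $\|y_\infty\|_\infty\le\max\{\delta,\|y_\infty\|_\infty/2\}$, so $y\equiv\delta\bm1$. Since $\Psi(\delta\bm1)\le\delta\bm1/2$, the iterate at section $1$ equals $\delta\bm1$ after finitely many steps $T_0$. These steps involve only sections within distance $T_0w$. Translation and monotone comparison prove (a) with $r=(T_0+1)w$.

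For the band chain, use the original indices on both sides. First suppose that nothing is erased and all messages from behind the front at $i$ are known.

On the Z side, row $j$ of $B$ resolves column $j$, successively for $j=i,\dots,i+2k$. Each resolved column sends known messages to all its other rows. The rows of $A_Z$ up to index $i+2k$ then return known messages. Consequently all columns up to $i+k$ send only known messages.

On the X side, the rows of $B$ are known. Column $j$ resolves row $j$ of $A_X$, successively for those $j=i,\dots,i-2k$ not divisible by $k$. The columns in this range with index divisible by $k$ then have all inputs known and return known messages. Each row of $A_X$ in $[i-k,i]$ meets one of them. It has two known inputs and therefore sends only known messages.

Both deductions use a number of inputs and iterations bounded in terms of $k$. If each input is erased with probability at most $\delta$, a union bound gives erasure probability at most $C'\delta$ within distance $k$ of $i$, where $C'=C'(k)\ge1$. One further iteration gives at most $C(C'\delta)^2$ in section $i$. Taking $\delta=\delta_k=1/(2CC'^2)$ and $r=3k$ proves (a).
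\end{proof}

Call a logical leg \emph{central} if its section lies in $(L_0,L-L_0]$. We next pass from DE to finite graphs.

\begin{lemma}[Reliable central legs]\label{lem:central}
Under the hypotheses of \cref{lem:front}, there are constants $c_1,C_1>0$ with the following property. Let $N\to\infty$ with
\begin{equation}
 C_1\log\log N\le L_0<L/2,\qquad L\le c_1\log N.\label{eq:scale}
\end{equation}
With probability tending to one over the graph, all but $o(N)$ central legs are each resolved in $O(L)$ iterations with probability at least $1-N^{-2}$ over the channel.
\end{lemma}

\begin{proof}
Repeated use of (a) gives $\xi_i^{(T_0L)}\le\delta$ for $i\le L-r$. Induction using (b) then gives
\[
 C\,\xi_i^{(T_0L+s)}\le2^{-2^s}\qquad\bigl(i\le L-(s+1)r\bigr).
\]
Take $s=\lfloor L_0/r\rfloor-1$. The X-bit of a logical leg is determined by at most $k$ Z-side messages, and its Z-bit is an X-side variable. A central leg is therefore unresolved in DE with probability at most $2^{-2^s}$. For large $C_1$, this is at most $N^{-3}$.

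For small $c_1$, the relevant neighborhood has $Q\le N^{1/4}$ sockets. Expose them one at a time. At each step, the conditional law differs by $O(Q/M)$ from that of the DE tree, which has independent offsets and no repeated vertex. The neighborhood can thus be coupled to that tree with failure probability $O(Q^2/M)=o(1)$.

Let $\eta_i$ be the probability, given the graph, that central leg $i$ is unresolved. Markov's inequality on the tree gives $\Pr\{\eta_i>N^{-2}\}\le1/N+o(1)$, uniformly in $i$. A second application of Markov's inequality bounds the number of exceptional legs.
\end{proof}

\begin{theorem}[Block decoding without a seed]\label{thm:chain}
Fix $3\le j_Z<j_X<k\le60$, $\epsilon<\min\{j_Z/k,1-j_X/k\}$, and a sufficiently large $w$. Let $N\to\infty$ subject to \eqref{eq:scale} and $L_0/L\to0$. With probability tending to one, deleting $o(N)$ rows of $A_\Delta$ from the random chain gives a nested MN/HA CSS code of actual rate $(j_X-j_Z)/k-o(1)$. For this code, $O(L)$ iterations of unseeded BP determine the error modulo the stabilizer with probability at least $1-1/N$.

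If $j_Z+j_X=k$, the condition on $\epsilon$ is the hashing condition $\epsilon<(1-R)/2$ for the limiting rate $R$.
\end{theorem}

\begin{proof}
Keep exactly the rows of $A_\Delta$ whose legs are central and reliable in the sense of \cref{lem:central}. Their number is $K=(j_X-j_Z)N/k-o(N)$. Deleting a row leaves the Z-side decoder unchanged and replaces an X-side variable by a known zero. It cannot harm BP. By a union bound, all retained legs are resolved with probability at least $1-1/N$.

\Cref{lem:legs} supplies a frame of size $K$. The code has at most $K$ logical qubits, because $C_X^\perp=B(\operatorname{Ker}A_X)$ has codimension at most $K$ in $C_Z$. The frame therefore covers all of them, and $\rho(e)$ together with the syndrome determines $e$ modulo $S$.
\end{proof}

As in \cite{KasaiSeed}, the decoder is given a syndrome representative; we do not bound the cost of obtaining it. \Cref{thm:chain} is consistent with \cref{thm:floor} because the waves need an unbounded time to reach a typical section.

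The last theorem determines how quickly a base graph must grow. For classical low-density parity-check codes, a fixed ensemble already gives vanishing block error \cite{LTZC}.

\begin{theorem}[Optimal base-graph size]\label{thm:loglog}
Fix $0<\epsilon<1/2$ and $0<R<1-2\epsilon$. Let $m^*(n)$ be the smallest size of a locally commuting realization that has a lift of length $N\ge n$, with a frame of size at least $RN$ and $\pp_\infty\ge1/2$. Then
\[
 m^*(n)=\Theta(\log\log n).
\]
The upper bound is attained by BP itself, with $O(\log\log n)$ iterations and failure probability tending to zero.
\end{theorem}

\begin{proof}
If $\pp_\infty\ge1/2$, \cref{thm:lift} gives
\[
 8^m\log(1/\epsilon)+(4m+2)\log m\ge\log(Rn)-O(1).
\]
This proves the lower bound.

For the upper bound, choose $R_1<1-2\epsilon$, $k\ge5$ and $0<\theta<1/2$ with
\[
 R_1(1-2\theta)(1-4/k)>R.
\]
By the erasure hashing bound \cite{BDS}, some fixed $[[n_0,k_0]]$ stabilizer code of rate at least $R_1$ has an uncorrectable erasure pattern with probability at most $\delta_k$.

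Take $k_0$ copies of the base graph of the band chain. For each index, join the $k_0$ qubit legs with that index to a new vertex having $n_0$ qubit legs. Require its legs to carry an element of the normalizer of the fixed code, and its edges to carry the logical class of that element. This constraint space is isotropic of dimension $n_0+k_0$, so it is its own symplectic complement. The resulting base graph is locally commuting and has size $O(L)$.

Use one random $M$-fold lift of the band chain in all $k_0$ copies. A new vertex sends known messages on all its edges whenever its own erasure pattern is correctable. Each chain therefore receives at least the information of an independent erasure channel with parameter $\delta_k$. Take
\[
 L=\lceil C_2\log\log n\rceil,\qquad L_0=\lceil\theta L\rceil,\qquad M=\lceil n/(n_0L)\rceil,
\]
with $C_2$ sufficiently large. The total length is $N=n_0LM\ge n$. Applied to each chain, \cref{lem:central} gives altogether
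\[
 \bigl((1-2\theta)(1-4/k)-o(1)\bigr)k_0LM\ge RN
\]
logical legs, each unresolved with probability at most $(LM)^{-2}$. A union bound and \cref{lem:legs} complete the proof.
\end{proof}

\section{Conclusion and Future Work}

Hidden variables allow a stabilizer code to have a random, locally tree-like factor graph. At bounded degree, linear size and positive rate, they do not give it a positive DE threshold. The same holds for all such locally commuting graphs, with or without short cycles. In this sense the ideal seed of the MN/HA recursion has no exact physical replacement within its class. Opposite-end truncation approximates its effect well enough for block decoding, and for locally commuting lifts the required base-graph size is of order $\log\log N$.

We have not determined the constant in \cref{thm:loglog} or its dependence on the gap to the hashing bound. The lower bounds apply to every memoryless Pauli channel of full support, while the matching constructions here are for erasures. The restriction $k\le60$ in \cref{thm:chain} enters only through the quoted fixed-point positivity. It also remains open whether a similar obstruction holds for local decoders that may guess hidden variables.

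\end{document}
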